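# Limits of Structural Risk Minimization under Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The known adaptive rate for model selection under transfer learning is attained by Lepski-type comparisons between models. Hanneke, Kpotufe and Mahdaviyeh (2023), who proved it, left open whether structural risk minimization (SRM) attains it as well.

We show that it does not. Neither does any rule that scores each model separately, which includes data-dependent penalties and cross-validation. We determine the loss up to logarithms: if the source optimum first appears at level $i^*$ and the allowed failure probability is $\delta$, the best such rule effectively has its source sample size divided by $\min\{i^*,1/\delta\}^2$. For linear classifiers on $d$ ordered features, the rate $\sqrt{d/n}$ becomes $\sqrt{d^3/n}$. On long hierarchies, the expected excess risk becomes $(d/n)^{1/4}$.

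## 1 Introduction

Most model selection procedures compute one score per model, such as a penalized training error or a cross-validation error, and return the model with the best score. Without distribution shift, this is enough to obtain fast adaptive rates on nested models (Arlot and Bartlett, 2011). We ask whether it remains enough when the data come from a source $P$ and the risk is measured under a target $Q$.

We work in the setting of Hanneke, Kpotufe and Mahdaviyeh (2023), henceforth HKM. There is a hierarchy $\mathcal H_1\subset\mathcal H_2\subset\cdots$ with VC dimensions $d_i$, and a source risk minimizer $h^*_P$ first appears at an unknown level $i^*$. Let $\beta$ and $\rho$ be the noise and transfer exponents at that level. From $n_P$ source samples, their Theorem 2 guarantees, up to logarithms,

$$
\mathcal E_Q(\hat h)\lesssim \mathcal E_Q(h^*_P)+C_\rho\left(\frac{d_{i^*}}{n_P}\right)^{\frac1{(2-\beta)\rho}}. \tag{1}
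$$

Their procedure intersects confidence sets across levels. In their Section 3.2 they leave open whether SRM can replace it.

The difficulty is that levels above $i^*$ may transfer arbitrarily badly, so the learner must fit $P$ well without overshooting $i^*$. One might expect a suitably heavy or data-driven penalty to achieve this. We show that none does.

**Main Results.** We study *scoring rules*, in which the score of $\mathcal H_i$ is an arbitrary function of the labels and of the predictions of $\mathcal H_i$ on the data. More generally, a rule with *window* $s$ may use the predictions of $\mathcal H_{i+s-1}$. SRM has $s=1$, while Lepski's method looks at the whole hierarchy.

- *The Price of Scoring.* At confidence $1-\delta$, the best guarantee of the form (1) for a scoring rule has $d_{i^*}$ replaced by
$$K^2d_{i^*},\qquad K\asymp\min\{\lceil i^*/s\rceil,\ 1/\delta\}.$$
The lower bound holds for every $\beta$ and $\rho$ (Theorem 1). A randomized penalty matches it without knowing $i^*$, $\beta$ or $\rho$ (Theorem 2). Attaining (1) at high confidence thus requires looking of order $i^*$ levels ahead.

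- *Linear Classifiers.* The loss occurs for linear classifiers on the first $i$ of $d$ features. With failure probability of order $1/d$, scoring rules with $s=1$ have rate $\sqrt{d^3/n_P}$ rather than $\sqrt{d/n_P}$, up to logarithms (Theorem 3). Data-independent penalties suffer this loss already at constant confidence (Proposition 1).

- *A Slower Exponent in Expectation.* On long hierarchies, the minimax expected excess risk of scoring rules with $s=1$ is $(d/n_P)^{1/4}$, against $(d/n_P)^{1/2}$ for comparison methods, up to logarithms (Corollary 1).

**Related Work.** The transfer exponent is due to Hanneke and Kpotufe (2019). The lower bounds of HKM separate adaptive learners from oracles. Ours separate two kinds of adaptive learners, on problems where (1) is attainable. Hanneke and Kpotufe (2024) show that validation, pooling and fine-tuning can be suboptimal ways of combining source and target samples, and Chen and Feng (2026) prove a limitation of reweighted SVMs. Those results do not concern the choice of a level in a hierarchy.

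Without transfer, fast adaptive rates are attained both by comparison methods (Lepski, 1990; Koltchinskii, 2006) and by local Rademacher penalties (Arlot and Bartlett, 2011). The closest negative result is that of Kearns et al. (1997). It concerns penalties that depend only on training error, complexity and sample size, and cross-validation escapes it. Yang (2005) shows that consistent order selection conflicts with minimax estimation in regression. In our problem the two goals are compatible, and the obstruction comes from the form of the procedure.

We borrow two devices. The random offset in our upper bound is in the spirit of the randomized rounding used for replicability (Impagliazzo et al., 2022). Our bound for linear classifiers uses the moment-matching priors of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

**Paper Organization.** Section 2 gives definitions and examples, and Section 3 states the results. Section 4 proves the matching bounds. The proofs for linear classifiers are in the appendices.

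## 2 Preliminaries

### 2.1 Setup

**Basic Definitions.** Classifiers map $\mathcal X$ to $\{\pm1\}$, and $R_\mu(h)=\mu(h(X)\ne Y)$. The learner knows a hierarchy $\mathcal H_1\subset\dots\subset\mathcal H_L$. We set $\mathcal H_0=\emptyset$, and $\mathcal H_i=\mathcal H_L$ for $i>L$. Risk minimizers are assumed to exist in each class, and $\mathcal E_\mu(h)=R_\mu(h)-\min_{\mathcal H_L}R_\mu$. The letters $c,C$ denote positive universal constants.

**Transfer Setting.** The learner receives independent samples $S_P\sim P^{n_P}$ and $S_Q\sim Q^{n_Q}$, and an independent random seed $U$. We write $\hat P$ and $\hat R$ for the empirical measure and risk on $S_P$. An *ERM* is a minimizer of $\hat R$.

Let $i^*$ be the first level containing a minimizer of $R_P$ over $\mathcal H_L$. As in HKM, $h^*_P$ is such a minimizer in $\mathcal H_{i^*}$ with the largest target risk.

**Definition 1.** The pair $(P,Q)$ has **noise parameters** $(C_\beta,\beta)$, where $C_\beta\ge1$ and $\beta\in[0,1]$, and **transfer parameters** $(C_\rho,\rho)$, if for all $h\in\mathcal H_{i^*}$,

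$$
P(h\neq h_P^*)\le C_\beta\,\mathcal E_P(h)^\beta,\qquad R_Q(h)-R_Q(h^*_P)\le C_\rho\,\mathcal E_P(h)^{1/\rho}.
$$

The pair is **harmless** if $R_Q(h)=0$ for every $h\in\mathcal H_{i^*}$.

**Model Selection Setting.** A function of $(S_P,S_Q,U)$ is *$i$-local* if it is unchanged when a sample point $(x,y)$ is replaced by any $(x',y)$ such that $h(x)=h(x')$ for all $h\in\mathcal H_i$.

**Definition 2.** A **scoring rule with window $s\ge1$** computes, for each level $i$,

- a score $\sigma_i$ that is $(i+s-1)$-local, and
- a candidate $\hat h_i\in\mathcal H_i$ that either is an ERM over $\mathcal H_i$ or lies outside $\mathcal H_{i-1}$.

It returns $\hat h=\hat h_{\hat\imath}$, where $\hat\imath$ is the smallest minimizer of $\sigma_i$.

The rule may be tailored to the hierarchy, the sample sizes and the confidence level. Some restriction on candidates is needed, since otherwise $\hat h_L$ could be the output of any proper learner.

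### 2.2 Examples and Intuition

The following procedures have window 1, provided ties within a level are broken locally.

- SRM, with $\sigma_i=\min_{\mathcal H_i}\hat R+\mathrm{pen}(i)$. The penalty may be deterministic, or a global or local Rademacher complexity of $\mathcal H_i$, or a resampling estimate.
- Cross-validation followed by refitting, and validation of the source ERMs on $S_Q$.
- Minimization of $\hat R(h)+\Omega(h)$ over $\mathcal H_L$, for any fixed regularizer $\Omega$. Here $\hat h_i$ is the minimizer over $\mathcal H_i\setminus\mathcal H_{i-1}$.

We use two hierarchies.

**Example 1 (Choosing One Feature).** Let $N=2^{\lfloor d/2\rfloor}$ and $L\le N$. A point $x\in\{\pm1\}^{L\times N}$ consists of $L$ blocks of $N$ features. Let
$$\mathcal H_i=\{x\mapsto x_{l,w}: l\le i,\ w\le N\}.$$
Then $|\mathcal H_i|\le2^d$ and $\lfloor d/2\rfloor\le d_i\le d$.

**Example 2 (Linear Classifiers).** Let $\mathcal X=\mathbb R^d$ and $L=d$. The class $\mathcal H_i$ consists of the maps $x\mapsto\mathrm{sign}\langle \mathbf w,x\rangle$ with $\mathbf w$ supported on the first $i$ coordinates, where $\mathrm{sign}(0)=+1$. Here $d_i=i$.

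In Example 2, one more feature can reduce the training error by about $\sqrt{i/n_P}$ without reducing the risk. To avoid overshooting, a fixed penalty must grow by this much at each level, and the increments add up.

**Proposition 1.** In Example 2, let $d\ge C$, $n_P\ge d^3$ and $n_Q=0$. For SRM with any nondecreasing data-independent penalty, one of the following holds.

(a) On some harmless pair, $\mathcal E_Q(\hat h)=1/2$ with probability at least $1/2$.

(b) On some pair with $Q=P$, $\mathcal E_Q(\hat h)\ge c\sqrt{d^3/n_P}$ with probability at least $1/2$.

The proof is in Appendix A.

Data-dependent scores face a different obstacle. A rule with window 1 in effect scans the levels in order, and at level $j$ it can only keep its current choice or move to $j$. If the risk decreases slowly, the data at level $j$ may show that the current choice is too small without showing that level $j$ itself is needed. Lepski's method then moves to an intermediate level. A scoring rule must either stay behind or risk overshooting.

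## 3 Overview of Results

### 3.1 Lower Bound

**Theorem 1.** Consider Example 1 with $d\ge C\log L$. Let $K$ be an integer with $2\le K\le\lceil L/s\rceil$, and let $n_P\ge CK^2d$, $n_Q\ge0$, $\beta\in[0,1]$ and $\rho>0$. Set $\tau=\min\{1,1/(20n_Q)\}$. For every scoring rule with window $s$, one of the following holds.

(a) On some harmless pair, $\mathcal E_Q(\hat h)\ge\tau$ with probability at least $1/(10K)$.

(b) There is a pair with $\lceil i^*/s\rceil=K$, $\mathcal E_Q(h_P^*)=0$, noise parameters $(C,\beta)$ and transfer parameters $(1,\rho)$ on which, with probability at least $1/2$,

$$
\mathcal E_Q(\hat h)\ge\min\left\{\tau,\ \left(\frac{cK^2d}{n_P}\right)^{\frac1{(2-\beta)\rho}}\right\}.
$$

On a harmless pair, $C_\rho$ may be taken arbitrarily small. Hence a rule satisfying a bound of the form (1) with probability $1-\delta$, with *any* finite quantity in place of $d_{i^*}$, cannot fall under (a) when $K<1/(10\delta)$. It must then pay the factor $K^2$ in (b).

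The cap $\tau$ corresponds to the regime of scarce target data considered in Theorem 4 of HKM. Some cap is necessary, since with enough target labels one can score the levels by their target error.

### 3.2 Upper Bound

For $\delta\in(0,1)$ and a large enough $C$, let
$$A_i=C\,\frac{d_i\log(en_P)+\log(2i/\delta)}{n_P}.$$
If the classes are finite, $d_i\log(en_P)$ may be replaced by $\log|\mathcal H_i|$.

**Theorem 2.** For every hierarchy, window $s$ and $\delta\in(0,1)$, there is a penalized ERM rule with window $s$, using no target data, such that for every $(P,Q)$, with probability at least $1-2\delta$,

$$
\mathcal E_Q(\hat h)\le\mathcal E_Q(h^*_P)+C_\rho\big(256\,C_\beta K^2A_{i^*}\big)^{\frac1{(2-\beta)\rho}},\qquad K=\min\{\lceil i^*/s\rceil,\lceil1/\delta\rceil\}.
$$

In Example 1 with $\delta\ge e^{-d}$, we have $A_{i^*}=O(d/n_P)$. Below the cap $\tau$, Theorems 1 and 2 then match without logarithmic factors. Taking $s=L$ recovers (1).

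### 3.3 Gap between Scoring and Comparison

**Corollary 1.** Consider Example 1 with $L\ge2$, $d\ge C\log L$, $n_Q=0$ and $\epsilon=\sqrt{d/n_P}\le1/C$. Take the supremum below over pairs with $\mathcal E_Q(h^*_P)=0$ and transfer parameters $(1,1)$. Up to logarithmic factors,

$$
\inf_{\text{rules with window }1}\ \sup_{(P,Q)}\ \mathbb E\,\mathcal E_Q(\hat h)\asymp\min\{L\epsilon,\sqrt\epsilon\},
$$

while a rule with window $L$ attains $\epsilon$.

*Proof.* The class contains all harmless pairs. Apply Theorem 1 with $\beta=0$, $\rho=1$ and $K=\min\{L,\lfloor\epsilon^{-1/2}\rfloor\}$, noting that $K^2d\le n_P\epsilon$. Case (a) gives expected excess risk at least $\sqrt\epsilon/10$, and case (b) gives at least $cK\epsilon$.

Theorem 2, with the trivial noise parameters $(1,0)$, bounds the expectation by $2\delta+16\min\{\lceil L/s\rceil,\lceil1/\delta\rceil\}\sqrt{A_L}$. Take $\delta=\min\{L\epsilon,\sqrt\epsilon\}$ for $s=1$, and $\delta=\epsilon$ for $s=L$. ∎

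The next result extends Proposition 1 to arbitrary data-dependent scores.

**Theorem 3.** In Example 2, let $d\ge C$, $n_P\ge Cd^3\log d$ and $n_Q=0$, and let $2\le K\le d/2$ be an integer. For every scoring rule with window 1, one of the following holds.

(a) On some harmless pair, $\mathcal E_Q(\hat h)=1/2$ with probability at least $1/(10K)$.

(b) On some pair with $Q=P$, $\mathcal E_Q(\hat h)\ge cK\sqrt{d/(n_P\log d)}$ with probability at least $1/2$.

For failure probability $\delta<1/(5d)$, taking $K=\lfloor d/2\rfloor$ gives the lower bound $c\sqrt{d^3/(n_P\log d)}$. Theorem 2 matches it up to logarithms. The only locality used in the proof (Appendix B) is that $\sigma_i$ ignores the features after the $i$th.

## 4 Analysis

From now on, $n=n_P$.

### 4.1 Proof of the Upper Bound

Let $\Delta_l(h,h')=\sqrt{\hat P(h\ne h')A_l}+A_l$. We use the following standard relative deviation bound. It is stated for one level in Appendix C of HKM, and we take a union bound with weights $\delta/(l(l+1))$. For finite classes it follows from Bernstein's inequality.

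**Lemma 1.** With probability at least $1-\delta$, for all $l$ and all $h,h'\in\mathcal H_l$,

$$
\big|R_P(h)-R_P(h')-\hat R(h)+\hat R(h')\big|\le\Delta_l(h,h'),\qquad \hat P(h\ne h')\le2P(h\ne h')+A_l .
$$

Define a variant of the empirical minimal sets of HKM,

$$
\hat{\mathcal H}_l=\{h\in\mathcal H_l:\ \hat R(h)-\hat R(h')\le\Delta_l(h,h')\ \text{ for all }h'\in\mathcal H_l\}.
$$

This set is $l$-local and contains every ERM over $\mathcal H_l$. For $0\le i\le l\le L$, write $i\to l$ if $\mathcal H_i\cap\hat{\mathcal H}_l\ne\emptyset$.

> **Algorithm 1 (Penalty with a Random Offset).**
>
> 1. Call level $j$ *certified* if $j-1\not\to l$ for some $l$ with $j\le l\le\min\{j+s-1,L\}$.
> 2. Define *checkpoints* by $t_1=1$ and $t_{k+1}=\min\{l>t_k: t_k\not\to l\}$, stopping when no such $l$ exists.
> 3. Let $M=\lceil1/\delta\rceil$, and draw $U$ uniformly from $\{0,\dots,M-1\}$. *Mark* every certified level, and every checkpoint $t_k$ with $k\equiv U \pmod M$.
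> 4. Run SRM with penalty $0$ on marked levels and penalty $2$ on the others.

This rule has window $s$. Level 1 is always certified, since $\mathcal H_0=\emptyset$.

Write $A=A_{i^*}$, $q=1-\beta/2$ and $\varepsilon_l=\min_{\mathcal H_l}\mathcal E_P$.

**Lemma 2.** On the event of Lemma 1, for every $l\le i^*$ and $h\in\hat{\mathcal H}_l$,

$$
\mathcal E_P(h)^q\le \varepsilon_l^q+8\sqrt{C_\beta A}.
$$

In particular, $i\to l$ implies $\varepsilon_i^q\le \varepsilon_l^q+8\sqrt{C_\beta A}$.

*Proof.* Let $x=\mathcal E_P(h)\ge\varepsilon_l$, and let $h'$ minimize $R_P$ over $\mathcal H_l$. The noise condition gives $P(h\ne h')\le2C_\beta x^\beta$. By Lemma 1 and the definition of $\hat{\mathcal H}_l$,

$$
x-\varepsilon_l\le2\Delta_l(h,h')\le4\sqrt{C_\beta A}\,x^{\beta/2}+4A .
$$

If $x^q\le\sqrt A$, we are done. Otherwise $x^{\beta/2}\ge x^q>\sqrt A$, so the right side is at most $8\sqrt{C_\beta A}\,x^{\beta/2}$. Divide by $x^{\beta/2}$ and use $\varepsilon_l/x^{\beta/2}\le \varepsilon_l^q$. ∎

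**Proof of Theorem 2.** Work on the event of Lemma 1, and let $J$ be the last marked level. Since $\min_{\mathcal H_l}\hat R$ is nonincreasing in $l$, the output is an ERM over $\mathcal H_J$. In particular $\hat h\in\hat{\mathcal H}_J$.

We first control overshooting. For $l\ge i^*$ we have $h_P^*\in\hat{\mathcal H}_l$, so $i\to l$ whenever $i^*\le i\le l$. Hence no level above $i^*$ is certified, and only the last checkpoint can exceed $i^*$. Its index is determined by the sample, so it is congruent to $U$ with probability $1/M\le\delta$. Outside this event, $J\le i^*$.

Next we connect $J$ to $i^*$ by a chain of arrows, in two ways.

- No level above $J$ is certified, so $i\to l$ whenever $J\le i<l\le i+s$. Thus $\lceil i^*/s\rceil$ arrows suffice.
- Any $M$ consecutive checkpoints include a marked one, so $(J,i^*]$ contains at most $M-1$ checkpoints. Starting a new interval at each of them cuts $\{J,\dots,i^*\}$ into at most $M$ intervals. If $i\le l$ lie in one interval and $t_k$ is the last checkpoint not exceeding $i$, then $t_k\to l$, and hence $i\to l$. Consecutive intervals are joined by one arrow, by the previous item. Thus $2M-1$ arrows suffice.

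So there is a chain of at most $2K-1$ arrows. Apply Lemma 2 to $\hat h$ and then along the chain. Since $\varepsilon_{i^*}=0$, we get $\mathcal E_P(\hat h)^q\le16K\sqrt{C_\beta A}$, that is,

$$
\mathcal E_P(\hat h)\le(256\,C_\beta K^2A)^{1/(2-\beta)}.
$$

As $\hat h\in\mathcal H_{i^*}$, the transfer condition completes the proof. ∎

### 4.2 Proof of the Lower Bound

We build a source whose risk decreases in $K-1$ small steps. At each step, an undetectable perturbation makes the preceding models better than the next ones.

**Construction.** Let $\lambda=\log N$, so that $d/5\le\lambda\le d$, and let $\kappa=3200$. Assign block $i$, and level $i$, to *group* $\min\{\lceil i/s\rceil,K\}$. All $K$ groups are nonempty. For $1\le j\le K$, set

$$
k_j=\kappa+K-j,\qquad \theta_j=\Big(\frac{k_j^2\lambda}{n}\Big)^{\frac1{2-\beta}},\qquad m_j=\frac{\theta_j^\beta}2,\qquad b_j=\frac{\theta_j^{1-\beta}}{k_j},
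$$

$$
g_j=\frac{m_jb_j}2=\frac{\theta_j}{4k_j},\qquad a_j=\frac13\sum_{l=j}^{K-1}g_l .
$$

For $C\ge\kappa^2$ we have $\theta_j\le1$. Hence $m_j\le1/2$, $b_j\le1/\kappa$ and $2a_j\le1/6$. Both $m_j$ and $g_j\propto k_j^{\beta/(2-\beta)}$ are nonincreasing in $j$, and

$$
nm_jb_j^2=\lambda/2. \tag{2}
$$

Draw $V$ uniformly from $[0,1]$, together with independent fair signs $Y$, $\xi_0$ and $\xi_{j,w}$ for $j\le K$, $w\le N$. Let

$$
Z_{j,w}=\begin{cases}\xi_{j,w}&\text{if }V<m_j,\\ -1&\text{if }V>1-2a_j,\\ \xi_0&\text{otherwise.}\end{cases}
$$

For each block $i$ in group $j$, set $X_{i,w}=YZ_{j,w}$. This defines a reference source $P_0$, under which every feature in group $j$ has risk $\frac12+a_j$.

The source $P_{j,w}$ is obtained by multiplying the law of the underlying variables by the density $1+b_j\xi_{j,w}\mathbf 1\{V<m_j\}$. This lowers the risk of feature $w$ of group $j$ by $g_j$ and leaves all other risks unchanged. Let $\bar P_j=\frac1N\sum_wP_{j,w}^n$.

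Under the reference target $Q_0$, the label is a fair sign and every feature equals it. For a set $G$ of groups and $\tau'\le\tau$, the target $Q[G,\tau']$ draws a point from $Q_0$ and, with probability $\tau'$, flips all features in the groups of $G$. Those features have risk $\tau'$, and the others have risk $0$. As measures,

$$
Q[G,\tau']^{n_Q}\ge\tfrac{19}{20}\,Q_0^{n_Q}. \tag{3}
$$

**Claim 1.** For each $j$, $\mathrm{TV}(\bar P_j,P_0^n)\le N^{-1/4}$.

*Proof.* Under the reference law, the product of the densities for $w$ and $w'$ has mean $1+m_jb_j^2\mathbf 1\{w=w'\}$. By data processing and (2),

$$
\chi^2(\bar P_j\,\|\,P_0^n)\le\frac{(1+m_jb_j^2)^n-1}{N}\le N^{-1/2}.
$$

The claim follows from $\mathrm{TV}\le\sqrt{\chi^2}$. ∎

**Claim 2.** Under $P_{K,w}$, the level $i^*$ is the first of group $K$, the noise condition holds with parameters $(14\kappa,\beta)$, and every feature in group 1 has excess risk at least $\theta_1/(24\kappa)$.

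*Proof.* Feature $w$ of group $K$ has the smallest risk, $\frac12-g_K$. Let $h\in\mathcal H_{i^*}$ be any other feature, in group $j$. For $l\ge j$ we have $g_l\ge g_jk_l/k_j$. Also,

$$
\sum_{l=j}^Kk_l=\frac{(k_j-\kappa+1)(k_j+\kappa)}2\ge\frac{k_j^2}{2\kappa}.
$$

Therefore

$$
\mathcal E_P(h)=a_j+g_K\ge\frac13\sum_{l=j}^Kg_l\ge\frac{g_jk_j}{6\kappa}=\frac{\theta_j}{24\kappa}.
$$

Finally, $h$ agrees with $h_P^*$ unless $V<m_j$ or $V>1-2a_j$. So $P(h\ne h^*_P)\le m_j+2a_j\le14\kappa\,\mathcal E_P(h)^\beta$. ∎

For $2\le j\le K$, let $F_j$ be the event that the least empirical risk in group $j$ is strictly smaller than in every earlier group.

**Claim 3.** $P_0^n(F_2\cap\dots\cap F_K)\ge19/20$.

*Proof.* Fix $j<K$, and index the sample by $t$. Let

$$
n_j=\#\{t:V^t<m_j\},\qquad W_j=\max_w\sum_{t:V^t<m_j}(\xi^t_{j,w}-\xi_0^t).
$$

Let $r_j$ count the indices with $1-2a_j<V^t\le1-2a_{j+1}$ and $\xi_0^t=1$. Then

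$$
\max_w\sum_tZ^t_{j+1,w}-\max_w\sum_tZ^t_{j,w}=2r_j-(W_j-W_{j+1}), \tag{4}
$$

and it suffices to show that this is positive for every $j<K$.

Put $\zeta=\sqrt{nm_j\lambda}$. By (2), $nm_j\ge\kappa^2\lambda/2$ and $\mathbb Er_j=ng_j/3=\zeta/(6\sqrt2)\ge\zeta/9$. Also $m_{j+1}/m_j\ge(1-1/k_j)^2\ge1-2/\kappa$. By Chernoff bounds, except with probability $3e^{-c\lambda}$,

$$
n_j\le2nm_j,\qquad n_j-n_{j+1}\le4nm_j/\kappa,\qquad r_j\ge\zeta/18 .
$$

Condition on values of $(V^t)$ that satisfy the first two inequalities. Let $f(m)$ be the expected maximum of $N$ independent sums of $m$ fair signs. This function is subadditive and satisfies $f(m)\le\sqrt{2m\lambda}$. The conditional mean of $W_j-W_{j+1}$ is therefore

$$
f(n_j)-f(n_{j+1})\le\sqrt{2(n_j-n_{j+1})\lambda}\le\zeta\sqrt{8/\kappa}=\zeta/20 .
$$

The difference $W_j-W_{j+1}$ depends on $n_j$ independent sign vectors, each of which affects it by at most $8$. By McDiarmid's inequality, it exceeds $\zeta/10$ with probability at most $\exp\big(-2(\zeta/20)^2/(128nm_j)\big)\le e^{-c\lambda}$.

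Since $2r_j\ge\zeta/9$, the quantity (4) is positive except with probability $4e^{-c\lambda}$. A union bound over $j$ and the assumption $d\ge C\log L$ finish the proof. ∎

**Proof of Theorem 1.** Suppose that (a) fails. Let $\Pi_0$ and $\Pi_j$ be the laws of $(S_P,S_Q,U)$ when $S_Q\sim Q_0^{n_Q}$ and $S_P$ has law $P_0^n$ or $\bar P_j$, respectively. For $2\le j\le K$, let $E_j$ be the event that the least score in group $j$ is strictly smaller than every score in the earlier groups.

Let $T_j$ overwrite every block in the groups after $j+1$ with the first block of group $j+1$. For $j\ge K-1$, it is the identity. Because the window is $s$, applying $T_j$ to the source points does not change the scores in groups $1,\dots,j$. It therefore does not change whether $E_j\cap F_j$ occurs.

Consider the pair

$$
P=T_jP_{j-1,w},\qquad Q=Q[\{j,\dots,K\},\tau].
$$

Feature $w$ of group $j-1$ has source risk $\frac12+a_{j-1}-g_{j-1}$. Every other feature has source risk at least

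$$
\tfrac12+a_{\min\{j+1,K\}}\ge\tfrac12+a_{j-1}-\tfrac23g_{j-1}.
$$

So $i^*$ lies in group $j-1$, and the pair is harmless.

On $E_j\cap F_j$, the selected level lies in a group numbered at least $j$. So does the returned feature. For an ERM this follows from $F_j$, and for a candidate outside $\mathcal H_{\hat\imath-1}$ it is immediate. Hence $\mathcal E_Q(\hat h)=\tau$ on this event.

Since (a) fails, averaging over $w$ and using (3) gives $\frac{19}{20}\Pi_{j-1}(E_j\cap F_j)\le\frac1{10K}$. By Claim 1,

$$
\Pi_0(E_j\cap F_j)\le\frac2{19K}+N^{-1/4}.
$$

If $\hat\imath$ lies in a group $j\ge2$, then $E_j$ occurs. Summing over $j$, and then using Claims 3 and 1,

$$
\Pi_K(\hat\imath\notin\text{group }1)\le\frac2{19}+\frac1{20}+KN^{-1/4}\le\frac14 .
$$

Now let $\tau'=\min\{\tau,(\theta_1/(24\kappa))^{1/\rho}\}$ and $Q=Q[\{1\},\tau']$. By Claim 2, each pair $(P_{K,w},Q)$ has $\lceil i^*/s\rceil=K$, $\mathcal E_Q(h_P^*)=0$, and the noise and transfer parameters required in (b). By (3), for some $w$ the rule returns a feature of group 1 with probability at least $\frac34\cdot\frac{19}{20}>\frac12$. Its excess target risk is then $\tau'$. Since $k_1\ge K$ and $\lambda\ge d/5$, we have $\theta_1/(24\kappa)\ge(cK^2d/n)^{1/(2-\beta)}$, which gives (b). ∎

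## Conclusion

Comparisons between distant models are necessary for the adaptive rate of HKM at high confidence. Scoring each model separately costs a factor $\min\{i^*,1/\delta\}^2$ in source data, and this cost is already present for linear classifiers.

The lower bounds are worst-case, and particular hierarchies may be cheaper. They do not cover scores that use the largest models or the whole feature vector, such as those based on slope heuristics or estimated importance weights.

## Appendix A: Proof of Proposition 1

In both appendices, $o(1)$ refers to $d\to\infty$, uniformly over the allowed values of the other parameters.

For $i<d$, let $Q^{(i)}$ be the target under which $Y=+1$, the first $i$ features vanish, and the others are independent standard Gaussians. Every $h\in\mathcal H_i$ has risk $0$ under $Q^{(i)}$, and every $h\in\mathcal H_d\setminus\mathcal H_i$ has risk $1/2$. So $(P,Q^{(i)})$ is harmless whenever $i^*\le i$.

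Let $\epsilon=\frac1{200}\sqrt{d^3/n}$, and let $\mathbf e_k$ be the standard basis vectors.

*Case 1: $\mathrm{pen}(d)-\mathrm{pen}(1)\ge2\epsilon$.* Let $P=Q$ put mass $\epsilon$ on $(-\mathbf e_d,-1)$ and the rest on $(0,+1)$. By Markov's inequality, with probability at least $1/2$ the first point has empirical mass at most $2\epsilon$. Then $\sigma_1\le\sigma_d$, so $\hat\imath<d$ and $\mathcal E_Q(\hat h)=\epsilon$. This is (b).

*Case 2: $\mathrm{pen}(d)-\mathrm{pen}(1)<2\epsilon$.* Some $i\in[d/2,d-1]$ has

$$
\mathrm{pen}(i+1)-\mathrm{pen}(i)\le6\epsilon/d<\tfrac1{20}\sqrt{d/n}.
$$

Let $P$ put mass $1/2$ on $(-\mathbf e_i,-1)$. For each $k<i$, let it put mass $p=1/(4(i-1))$ on $\mathbf e_k$ with a fair label, and mass $p$ on $(\mathbf e_k+\mathbf e_{i+1},+1)$. The classifier $h_0$ with weight vector $\mathbf e_i$ is Bayes optimal, so $(P,Q^{(i)})$ is harmless.

Let $S_k$ be the sum of the labels observed at $\mathbf e_k$, and let $\hat\Gamma=\frac1n\sum_{k<i}(-S_k)_+$. We have $\mathbb ES_k^2=np$ and $\mathbb ES_k^4\le4(np)^2$, so Hölder's inequality gives $\mathbb E|S_k|\ge\frac12\sqrt{np}$. By symmetry, $\mathbb E\hat\Gamma\ge\frac18\sqrt{(i-1)/n}\ge\frac1{16}\sqrt{d/n}$. The Efron–Stein inequality gives $\mathrm{Var}\,\hat\Gamma\le2/n$.

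By Chebyshev's inequality and $n\ge d^3$, the following hold together with probability $1-o(1)$:

- $\hat\Gamma\ge\frac1{20}\sqrt{d/n}$;
- each point $\mathbf e_k+\mathbf e_{i+1}$ is sampled at least $|S_k|$ times;
- the point $-\mathbf e_i$ has empirical mass at least $1/4$.

A classifier in $\mathcal H_i$ gives $\mathbf e_k$ and $\mathbf e_k+\mathbf e_{i+1}$ the same label. So $h_0$ is an ERM over $\mathcal H_i$, and every lower level has empirical risk at least $\hat R(h_0)+1/4$. In $\mathcal H_{i+1}$, the weights $w_k=\mathrm{sign}(S_k)$ for $k<i$, $w_i=1$ and $w_{i+1}=2$ achieve empirical risk $\hat R(h_0)-\hat\Gamma$.

Since $2\epsilon<1/4$, the score $\sigma_{i+1}$ is strictly below all earlier scores. The returned ERM therefore lies outside $\mathcal H_i$, which gives (a). ∎

## Appendix B: Proof of Theorem 3

**Construction.** Let $D=\lfloor d/5\rfloor$ and $r=2\lceil\log_2D\rceil$. We use Lemma 1 of Cai and Low (2011), together with Bernstein's estimate for the polynomial approximation of $|x|$, in the following form. For every even $r\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $r$ and

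$$
\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge2c_1/r,
$$

where $c_1\in(0,1]$ is universal. Set

$$
\alpha=\sqrt{\frac{Dr}{10n}},\qquad\gamma=\frac{c_1\alpha}{12r}\asymp\sqrt{\frac d{n\log d}} .
$$

The assumption on $n$ ensures that $3\alpha d\le1/16$.

Name the first $1+2D+K\le d$ weights, in order, as $t$, then $v_{b,k}$ for $b\in\{0,1\}$ and $k\le D$, then $u_1,\dots,u_K$. The weight $u_j$ becomes available at level $\ell_j=1+2D+j$. We specify each support point $x$ by its linear form $\langle \mathbf w,x\rangle$. Congruences are modulo 2.

| Point | Linear form | Label | Mass of each |
|---|---|---|---|
| coin $(b,k)$ | $v_{b,k}+\sum_{l\not\equiv b}u_l$ | mean $\mu_{b,k}\in[-\alpha,\alpha]$ | $1/(4D)$ |
| step $j$, for $2\le j\le K$ | $u_j+\dots+u_K-2t$ | $+1$ | $\gamma$ |
| guards | each $v_{b,k}+t$, each $u_l$, and $u_1+\dots+u_K-2t$ | $+1$ | $2\alpha$ |
| anchor | $-t$ | $-1$ | the rest, at least $7/16$ |

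Call this source $P_\mu$. Using $u_j$ to classify step $j$ correctly forces the prediction $+1$ on one of the two sets of coins, and the affected set alternates with $j$.

Let $\pi$ be either $P_\mu$ or the empirical measure of a sample from it. Write $\pi_j$ for the mass of step $j$, and $R_0$ for the total mass of coins with label $-1$. With subscripts of $\Gamma$ read modulo 2, define

$$
\Gamma_b=\sum_k\big(\pi(\text{coin }(b,k),-1)-\pi(\text{coin }(b,k),+1)\big)_+,\qquad \psi_j=R_0+\sum_{l>j}\pi_l-\Gamma_j .
$$

Then

$$
\psi_{j-1}-\psi_j=\pi_j+\Gamma_j-\Gamma_{j-1}. \tag{5}
$$

Call $\pi$ *regular* if each guard has mass at least $\Gamma_0+\Gamma_1$ and the anchor has mass at least $\Gamma_0+\Gamma_1+\sum_l\pi_l$. Every $P_\mu$ is regular, because $\Gamma_b(P_\mu)=\frac1{4D}\sum_k(-\mu_{b,k})_+\le\alpha/4$.

**Claim 4.** If $\pi$ is regular, then $\min_{\mathcal H_{\ell_j}}R_\pi=\min_{l\le j}\psi_l$ for $1\le j\le K$.

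*Proof.* To attain $\psi_l$, take $t=1$ and $u_l=2$, choose $v_{b,k}\in\{\pm1\}$ optimally for $b\equiv l$, and set all other weights to zero.

Conversely, take weights with $u_l=0$ for $l>j$. The coins always contribute at least $R_0-\Gamma_0-\Gamma_1$ to the risk. If $t\le0$, the anchor is misclassified, and regularity gives risk at least $\psi_j$. If $t>0$, every step $l>j$ is misclassified, so an error on a guard again gives risk at least $\psi_j$.

We may thus assume that $t>0$, all $v_{b,k}\ge-t$, all $u_l\ge0$, and $\sum_lu_l\ge2t$.

- If $u_j\ge2t$, all coins with $b\not\equiv j$ are predicted $+1$. The risk is at least $\psi_j$.
- If $u_j<2t$, then $j\ge2$ and step $j$ is misclassified. The $u_l$ of one parity sum to at least $t$, so one set of coins is predicted $+1$. The risk is at least $R_0+\sum_{l\ge j}\pi_l-\max\{\Gamma_0,\Gamma_1\}\ge\min\{\psi_{j-1},\psi_j\}$. ∎

We define three priors on $\mu$. Under $\Lambda_\circ$, the variables $\mu_{b,k}/\alpha$ are i.i.d. with law $\nu_0$. For $b\in\{0,1\}$, the prior $\Lambda_b$ uses $\nu_1$ instead for the coins of set $b$, and then conditions on the event

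$$
\Gamma_b(P_\mu)-\Gamma_{1-b}(P_\mu)\ge\gamma. \tag{6}
$$

Before conditioning, the left side of (6) has mean at least $c_1\alpha/(4r)=3\gamma$ and variance at most $\alpha^2/(8D)=o(\gamma^2)$. So the event has probability $1-o(1)$. Let $\Pi_\circ,\Pi_0,\Pi_1$ be the resulting laws of $(S_P,U)$.

**Claim 5.** $\mathrm{TV}(\Pi_b,\Pi_\circ)=o(1)$ for $b\in\{0,1\}$.

*Proof.* Removing the conditioning costs $o(1)$. The law of the unlabeled points does not depend on $\mu$, and with probability $1-o(1)$ each coin is sampled at most $n/(2D)$ times. Given such points, the labels at different coins are independent.

Consider a coin of set $b$ sampled $m\le n/(2D)$ times, so that $m\alpha^2\le r/20$. The density of its labels with respect to the uniform measure on $\{\pm1\}^m$ is the prior mean of $\prod_{i\le m}(1+\mu_{b,k}y_i)$. Expanding the product and matching moments, the squared $L^2$ distance between the two densities is at most

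$$
4\sum_{p>r}\binom mp\alpha^{2p}\le4\sum_{p>r}(e/20)^p\le4\cdot4^{-r}.
$$

Their total variation distance is thus at most $2^{-r}\le D^{-2}$. Summing over the $D$ coins proves the claim. ∎

For $2\le j\le K$, let $F_j$ be the event that $\min_{\mathcal H_{\ell_j}}\hat R<\min_{\mathcal H_{\ell_{j-1}}}\hat R$.

**Claim 6.** $\Pi_\circ(F_2\cap\dots\cap F_K)=1-o(1)$.

*Proof.* Write $\hat\Gamma_b=\Gamma_b(\hat P)=\frac1n\sum_k(-S_{b,k})_+$, where $S_{b,k}$ is the sum of the labels at coin $(b,k)$. For large $d$,

$$
\mathbb E\big[|S_{b,k}|\ \big|\ \mu\big]\le\frac{n\alpha}{4D}+\sqrt{\frac n{4D}}\le\frac{n\alpha}{3D}.
$$

So $\mathbb E[\hat\Gamma_b\mid\mu]$ is a sum of $D$ independent terms in $[0,\alpha/(3D)]$. The Efron–Stein inequality gives $\mathrm{Var}(\hat\Gamma_b\mid\mu)\le2/n$. Hence $\mathrm{Var}\,\hat\Gamma_b\le2/n+\alpha^2/D=o(\gamma^2)$.

By symmetry, $\hat\Gamma_0$ and $\hat\Gamma_1$ have the same mean, which is at most $\alpha/3$. With probability $1-o(1)$, both are within $\gamma/6$ of it. In that case

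$$
|\hat\Gamma_0-\hat\Gamma_1|\le\gamma/3,\qquad\hat\Gamma_0+\hat\Gamma_1\le\alpha .
$$

Moreover, $n\gamma\ge n\gamma^2\asymp d/\log d$. By Chernoff bounds, with probability $1-o(1)$ the empirical masses of all steps, all guards and the anchor are within a factor 2 of their means. Then $\hat P$ is regular, and (5) is at least $\gamma/2-\gamma/3>0$ for every $j$. Now apply Claim 4. ∎

**Proof of Theorem 3.** Suppose that (a) fails. Define

$$
E_j=\Big\{\sigma_{\ell_j}<\min_{i<\ell_j}\sigma_i\Big\}\quad\text{for }2\le j<K,\qquad E_K=\{\hat\imath\ge\ell_K\}.
$$

If $\hat\imath>\ell_1$, then some $E_j$ occurs. Let $T_j$ set the features after the $\ell_j$th to zero, so that $T_K$ is the identity on the support. Applying $T_j$ to the sample does not change whether $E_j\cap F_j$ occurs.

Fix $j$, let $b\equiv j-1$, and let $\mu$ satisfy (6). By (5), $\psi_{j-1}\le\psi_j$ for $P_\mu$. The least risk over $\mathcal H_d$ under $T_jP_\mu$ equals the least risk over $\mathcal H_{\ell_j}$ under $P_\mu$. By Claim 4, the source $T_jP_\mu$ therefore has $i^*\le\ell_{j-1}$, and it forms a harmless pair with $Q^{(\ell_{j-1})}$.

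On $E_j\cap F_j$ we have $\hat\imath\ge\ell_j$, and $\hat h\notin\mathcal H_{\ell_{j-1}}$ for either kind of candidate. So $\mathcal E_Q(\hat h)=1/2$. Since (a) fails, averaging over $\mu$ gives

$$
\Pi_b(E_j\cap F_j)\le\frac1{10K}.
$$

For each $b$, the union of the events $E_j\cap F_j$ with $j-1\equiv b$ thus has $\Pi_b$-probability at most $1/10$. Apply Claim 5 once to each of the two unions, and then Claim 6. This gives

$$
\Pi_\circ(\hat\imath>\ell_1)\le1/5+o(1).
$$

Now take $b\equiv K$. By Claim 5, $\Pi_b(\hat\imath\le\ell_1)\ge1/2$ for large $d$. So for some $\mu$ satisfying (6), the rule returns a member of $\mathcal H_{\ell_1}$ with probability at least $1/2$ under the source $P_\mu$. With $Q=P=P_\mu$, Claim 4 shows that its excess risk is at least

$$
\psi_1-\psi_K=(K-1)\gamma+\Gamma_K-\Gamma_1\ge(K-1)\gamma\ge cK\sqrt{\frac d{n\log d}} .
$$

This is (b). ∎
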